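# A WEIERSTRASS THEOREM FOR TAME NONCONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Consideramos Problemas de Equilíbrio em um compacto convexo de $\mathbb R^n$ cuja bifunção é contínua, pseudomonótona, semiestritamente quase-convexa no segundo argumento e definível em uma estrutura o-minimal. Provamos que ela é limite uniforme de bifunções polinomiais fortemente pseudomonótonas e fortemente quase-convexas no segundo argumento.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Pseudomonotonia, Aproximação Polinomial, Subdiferencial de Plastria.

**ABSTRACT**

We study Equilibrium Problems on a compact convex subset of $\mathbb R^n$. The bifunction is continuous, pseudomonotone, semistrictly quasiconvex in its second argument and definable in an o-minimal structure (for instance, semialgebraic). We prove that it is a uniform limit of polynomial bifunctions that are strongly pseudomonotone and strongly quasiconvex in the second argument. On compact convex sets with nonempty interior, we obtain the analogous theorem for continuous pseudomonotone operators that are either definable or locally Hölder with exponent greater than $1/2$.

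**KEYWORDS.** Equilibrium Problem, Pseudomonotonicity, Polynomial Approximation, Plastria's Subdifferential.

## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, compact and convex, and $f:C\times C\to\mathbb R$ is continuous and vanishes on the diagonal. The associated *Equilibrium problem* (Blum and Oettli (1994)) is

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1}$$

Its solution set is denoted by $S$.

Cruz Neto, Santos, Scheimberg and Souza solve (EP) by projecting along lower subgradients in the sense of Plastria (1985). They assume that $f$ is pseudomonotone, that $f(x,\cdot)$ is Lipschitz and essentially quasiconvex, and that a paramonotonicity condition holds; see also Yen and Muu (2020). Other methods require strong quasiconvexity (Iusem and Lara (2022), Després and Pischke (2026)). Linear rates are available for Lipschitz, strongly pseudomonotone operators (Khanh and Vuong (2014)). We ask whether a nonsmooth, nonconvex pseudomonotone problem can be approximated by smooth problems having all these strong properties.

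The answer is classical in two cases. A monotone operator can be mollified and perturbed by $\varepsilon I$; see for instance Natile et al (2011). For quasiconvex minimization one can work with the nested level sets of the objective, as in the approximation theorems for convex preferences of Kannai (1974) and Mas-Colell (1974). A general pseudomonotone problem has no such family of level sets, and both mollification and the addition of $\varepsilon I$ can destroy pseudomonotonicity (Remark 2). We know of no earlier smooth approximation theorem for this class.

We prove two results.

- If $f$ is pseudomonotone and definable, and $f(x,\cdot)$ is semistrictly quasiconvex, then $f$ is a uniform limit of polynomial bifunctions that are strongly pseudomonotone and strongly quasiconvex in $y$ (Theorem 1). On each approximating problem, the projected Plastria subgradient method with a suitable constant step converges linearly (Corollary 1).
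- If $C$ has nonempty interior, a continuous pseudomonotone operator that is definable, or locally Hölder with exponent greater than $1/2$, is a uniform limit of strongly pseudomonotone polynomial operators (Theorem 2).

We do not settle the case of arbitrary continuous data, and we obtain no bound on the degrees.

The proof replaces $f$ by a $1/2$-Hölder field in one more variable. At this exponent, mollification leaves an error in the monotonicity condition that is bounded but need not be small. We remove the error by a change of the extra variable, whose existence is proved by duality.

Several tools are borrowed. Subproblems on balls appear in the ball-proximal method of Gruntkowska et al (2025). We use the kinetic formulation of Lions et al (1994), the commutator estimate of Constantin et al (1994), and stratifications as in Bolte et al (2007). The separation argument is in the spirit of Sullivan (1976), and the cutoff functions are in that of Yamada and Watanabe (1971).

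Section 2 collects definitions and auxiliary facts. Section 3 constructs the approximations and proves the theorems.

## 2. Preliminaries

**Definition 1** *A quasiconvex function $\varphi:C\to\mathbb R$ is semistrictly quasiconvex if $\varphi(y)<\varphi(x)$ implies $\varphi((1-t)x+ty)<\varphi(x)$ for all $t\in(0,1]$.*

**Remark 1** This holds for every continuous essentially quasiconvex function on $\mathbb R^n$, that is, a quasiconvex function whose local minimizers are global. Indeed, if $\varphi(y)<\varphi(x)$, there are $x^k\to x$ with $\varphi(x^k)<\varphi(x)$. We can write $(1-t)x+ty=(1-t)x^k+ty^k$ with $y^k\to y$, and then apply quasiconvexity.

**Definition 2** *The bifunction $f$ is pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is strongly pseudomonotone if, for some $c>0$, $f(x,y)\ge0$ implies $f(y,x)\le-c\|x-y\|^2$. An operator $F$ has either property if $f_F(x,y)=\langle F(x),y-x\rangle$ has it.*

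A smooth pseudomonotone operator $G$ satisfies $\langle DG(w)v,v\rangle\ge0$ at interior points $w$ whenever $v\perp G(w)$. We shall use the strict form of this classical condition (Kihlstrom et al (1976)):

$$\langle DG(w)v,v\rangle>0\quad\text{whenever } v\ne0 \text{ and } \langle G(w),v\rangle=0. \tag{2}$$

**Remark 2** Let $C=[0,2]^2$, $Jx=(-x_2,x_1)$ and $\lambda(x)=1+x_1x_2$. The operator $F=\lambda Jx$ is pseudomonotone, being a positive multiple of a monotone one.

We have $F+\varepsilon I=\lambda(Jx+\varepsilon x/\lambda)$ and $\langle D(x/\lambda)x,x\rangle<0$ where $x_1x_2>1$. So $F+\varepsilon I$ is not pseudomonotone for small $\varepsilon>0$.

Convolution with a small radial kernel gives $\lambda J(x+s\nabla\log\lambda)$ with $s>0$ small. Since $\langle J\nabla^2\log\lambda(x)\,x,x\rangle=-1$ at $x=(1,0)$, this operator is not pseudomonotone either.

**Definition 3** *A vector $\eta$ is a Gutiérrez subgradient of $\varphi:C\to\mathbb R$ at $x$ if $\langle\eta,y-x\rangle\le\varphi(y)-\varphi(x)$ for all $y\in C$ with $\varphi(y)\le\varphi(x)$. It is a Plastria subgradient if this holds whenever $\varphi(y)<\varphi(x)$.*

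**Proposition 1** *If $f(x,\cdot)$ is quasiconvex for all $x$, then (EP) has a solution on every nonempty compact convex subset of $C$.*

**Proof:** See Fan (1972). ■

We fix an o-minimal structure on the real field, and call a set or a map *definable*, or *tame*, if it belongs to the structure. Semialgebraic sets are the basic example. Sets described by first-order formulas in definable data are definable, and definable subsets of a line are finite unions of points and intervals.

**Proposition 2** *Let $k\ge1$.*

*i) Given a definable map on a definable set, and finitely many definable subsets, the domain has a finite partition into definable $C^k$ submanifolds, compatible with those subsets, on each of which the map is $C^k$.*

*ii) Every definable set has a finite partition into definable $C^k$ submanifolds (strata) satisfying Whitney's condition (a): if points $y_j$ of a stratum $M$ converge to a point $y$ of a stratum $M'$, and $T_{y_j}M\to T$, then $T_yM'\subset T$.*

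**Proof:** See van den Dries and Miller (1996). ■

The next notion is stable under perturbation. Subscripts $1$ and $2$ indicate derivatives in the first and second argument.

**Definition 4** *A bifunction $g$, of class $C^2$ near $C\times C$ and zero on the diagonal of $C$, is regularly pseudomonotone if*

*i) $\min\{g(x,y),g(y,x)\}<0$ for all distinct $x,y\in C$;*

*ii) $\nabla^2_{12}g(x,x)(v,v)>0$ whenever $x\in C$, $v\neq0$ and $\langle\nabla_2g(x,x),v\rangle=0$.*

**Lemma 1** *a) Let $g$ be regularly pseudomonotone. Every $h$ that vanishes on the diagonal of $C$ and is sufficiently $C^2$-close to $g$ on $C\times C$ is regularly and strongly pseudomonotone.*

*b) If $G$ is smooth near $C$ and satisfies (2) on $C$, then $f_G$ is regularly pseudomonotone.*

**Proof:** a) Condition ii) is open, by compactness. It remains to find $c>0$ such that $\min\{h(x,y),h(y,x)\}\le-c\|x-y\|^2$ for all nearby $h$.

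If there is no such $c$, there are $h_k\to g$ in $C^2$ and $e_k=y_k-x_k\ne0$ such that $h_k(x_k,y_k)$ and $h_k(y_k,x_k)$ both exceed $-\|e_k\|^2/k$. Passing to a subsequence, i) shows that $x_k$ and $y_k$ have a common limit $x$. We may also assume that $e_k/\|e_k\|\to v$. Dividing both inequalities by $\|e_k\|$ gives $\langle\nabla_2g(x,x),v\rangle=0$. Moreover,

$$h_k(x_k,y_k)+h_k(y_k,x_k)=-\int_0^1\!\!\int_0^1\nabla^2_{12}h_k(x_k+se_k,x_k+te_k)(e_k,e_k)\,ds\,dt .$$

Dividing by $\|e_k\|^2$ gives $\nabla^2_{12}g(x,x)(v,v)\le0$, which contradicts ii).

b) For $f_G$, condition ii) is (2). If $e=y-x\ne0$, the function $u(s)=\langle G(x+se),e\rangle$ has positive derivative at each of its zeros in $[0,1]$. Hence $u(0)\ge0$ implies $u(1)>0$, which is i). ■

## 3. The Approximation and Its Analysis

### 3.1. The Regularized Field

Our assumptions are the following.

**H1.** $f(x,\cdot)$ is semistrictly quasiconvex for every $x\in C$;

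**H2.** $f$ is pseudomonotone;

**H3.** $f$ is definable.

H1 and H2 are in force from now on, and H3 is used only where it is mentioned. Put $A(x)=\{y\in C:f(x,y)\le0\}$, a compact convex set containing $x$. The first lemma is known (Bianchi and Schaible (1996)).

**Lemma 2** *We have $S=\bigcap_{y\in C}A(y)$, and $S$ is nonempty, compact and convex.*

**Proof:** Proposition 1 gives $S\ne\emptyset$, and H2 gives $S\subset\bigcap_yA(y)$. Let $x\in\bigcap_yA(y)$ and suppose that $f(x,y)<0$ for some $y$. For $x_t=(1-t)x+ty$ with $t>0$ small, we have $f(x_t,y)<0$ and $f(x_t,x)\le0$. Then H1 gives $f(x_t,x_t)<0$, which is impossible. ■

Consider the open convex set

$$\Omega=\{\xi=(w,z)\in\mathbb R^n\times\mathbb R:\ 2z>\operatorname{dist}(w,C)^2\}.$$

For $\xi\in\Omega$ we define $p(\xi)\in\mathbb R^n$ as follows.

**Step 1:** If $2z\ge\operatorname{dist}(w,S)^2$, let $x(\xi)=\Pi_S(w)$, the projection of $w$ onto $S$.

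**Step 2:** Otherwise, let $x(\xi)$ solve (EP) on $C\cap\overline B(w,\sqrt{2z})$.

**Step 3:** Set $p(\xi)=w-x(\xi)$.

Given $\xi_1,\xi_2\in\Omega$, write $x_i=x(\xi_i)$, $p_i=p(\xi_i)$ and

$$a_{ij}=z_i+\langle p_i,w_j-w_i\rangle-z_j .$$

**Lemma 3** *We always have $\|p(\xi)\|^2\le2z$. In Step 2, equality holds and*

$$\langle p(\xi),y-x(\xi)\rangle\le0\quad\text{for all } y\in A(x(\xi)). \tag{3}$$

*For all $\xi_1,\xi_2\in\Omega$,*

$$\min\{a_{12},a_{21}\}\le-\tfrac12\|p_1-p_2\|^2, \tag{4}$$

$$\|p_1-p_2\|\le2\|w_1-w_2\|+\sqrt{2|a_{12}|}. \tag{5}$$

*In particular, $p$ is uniquely determined and locally $1/2$-Hölder.*

**Proof:** In Step 2 the point $x=x(\xi)$ is not in $S$, so $f(x,y_0)<0$ for some $y_0\in C$. Let $y\in A(x)$. By H1, $f(x,(1-t)y+ty_0)<0$ for $t\in(0,1]$. These points therefore lie outside $\overline B(w,\sqrt{2z})$, and so $\|y-w\|\ge\sqrt{2z}$. Since $x\in A(x)$ lies in the ball, we get $x=\Pi_{A(x)}(w)$ and $\|x-w\|=\sqrt{2z}$. This proves (3).

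Put $s_i=z_i-\|p_i\|^2/2\ge0$. Substituting $w_i=x_i+p_i$ gives

$$a_{ij}=s_i-s_j+\langle p_i,x_j-x_i\rangle-\tfrac12\|p_1-p_2\|^2 .$$

For (4), it suffices to order the two points so that $s_i\le s_j$ and $\langle p_i,x_j-x_i\rangle\le0$.

- If both come from Step 1, take $s_i\le s_j$ and use the projection onto $S$.
- If only $\xi_i$ comes from Step 2, then $s_i=0$ and $x_j\in S\subset A(x_i)$, so (3) applies.
- If both come from Step 2, then $s_1=s_2=0$. By H2, $x_j\in A(x_i)$ for one of the two orders, and (3) applies again.

Finally, $a_{12}+a_{21}=\langle p_1-p_2,w_2-w_1\rangle$. So (4) gives

$$\tfrac12\|p_1-p_2\|^2\le|a_{12}|+\|p_1-p_2\|\,\|w_1-w_2\|,$$

which implies (5). The proof applies to any choices in Step 2, so taking $\xi_1=\xi_2$ gives uniqueness. ■

For a field $q$ with values in $\mathbb R^n$ and for $v\in\mathbb R^n$, we call

$$v^q=(v,\langle q,v\rangle)\in\mathbb R^{n+1}$$

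the *horizontal lift* of $v$.

Let $k_r$ be a standard mollifier of radius $r$ on $\mathbb R^{n+1}$, and put $q_r=p*k_r$. Let $T_r(\xi)$ be the symmetric matrix defined by

$$T_r(v,v)=\langle Dq_r\,v^{q_r},v\rangle .$$

**Lemma 4** *There is $c_n>0$ such that, whenever $\overline B(\xi,r)\subset\Omega$,*

$$T_r(\xi)\succeq-\frac{c_n}{r}\Big(\operatorname{osc}_{\overline B(\xi,r)}p\Big)^2I .$$

**Proof:** Fix $v$ and put $u=\langle p,v\rangle$. If $\xi_2=\xi_1+h(v,\lambda)$ with $h>0$, then

$$a_{12}=h(u(\xi_1)-\lambda),\qquad a_{21}=h(\lambda-u(\xi_2)).$$

By (4), $u(\xi_1)>\lambda$ implies $u(\xi_2)\ge\lambda$. The set $\{u=\lambda\}$ is null for all but countably many $\lambda$. For the remaining $\lambda$ we obtain, in the sense of distributions,

$$(v\cdot\nabla_w+\lambda\partial_z)\mathbf 1_{\{u>\lambda\}}\ge0 .$$

Integrating in $\lambda$ over an interval containing the local range of $u$ gives $v\cdot\nabla_wu+\partial_z(u^2/2)\ge0$. Hence, with $u_r=u*k_r$,

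$$\begin{aligned}T_r(v,v)=v\cdot\nabla_wu_r+u_r\partial_zu_r&\ge u_r\partial_zu_r-\tfrac12\partial_z(u^2*k_r)\\&=-\tfrac12\int\big(u(\xi')-u_r(\xi)\big)^2\,\partial_zk_r(\xi-\xi')\,d\xi' .\end{aligned}$$

The last equality uses $\int\partial_zk_r=0$. Since $\int|\partial_zk_r|=O(1/r)$, the claim follows. ■

### 3.2. The Singular Set

Let $\Sigma$ be the set of points of $\Omega$ having no neighborhood on which $p$ is Hölder with some exponent greater than $1/2$. It is closed in $\Omega$. By Lemmas 3 and 4, $T_r$ is bounded below on compact subsets of $\Omega$, uniformly for small $r$. On compact subsets of $\Omega\setminus\Sigma$, the lower bound tends to $0$ with $r$.

**Definition 5** *A set $N\subset\Omega$ is horizontal if one of the following holds:*

*a) $N$ is a $C^4$ submanifold, $p|_N$ is $C^4$, and every tangent vector of $N$ has the form $v^p$;*

*b) $N=\{(w,z)\in\Omega:2z=\operatorname{dist}(w,S)^2\}$.*

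**Lemma 5** *Under H3, $\Sigma$ is contained in a finite union of horizontal sets.*

**Proof:** The field $p$ is definable. Stratify its graph $\Gamma$ by Proposition 2 ii), with $k=4$. Call $\xi\in\Omega$ *characteristic* if $\zeta=\langle p(\xi),v\rangle$ for every vector $(v,\zeta,\pi)$ tangent at $(\xi,p(\xi))$ to the stratum containing that point.

The characteristic points form a definable set. By Proposition 2 i), it is a finite union of $C^4$ submanifolds $N$ such that $p|_N$ is $C^4$ and the graph of $p|_N$ lies in one stratum. Each such $N$ is horizontal. So it suffices to prove that $p$ is Lipschitz near every noncharacteristic point $\xi_0$.

Let $\Omega'$ be the set of points near which $p$ is $C^1$ and whose stratum has dimension $n+1$. Its complement in $\Omega$ is definable and null. Applying (5) along the straight line with direction $v^p$, on which $a_{12}=0$, gives

$$\|Dp\,v^p\|\le2\|v\|\quad\text{on }\Omega'. \tag{6}$$

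Suppose that $\xi_j\in\Omega'$, $\xi_j\to\xi_0$ and $\|\partial_zp(\xi_j)\|\to\infty$. Passing to a subsequence, the points $(\xi_j,p(\xi_j))$ lie in one stratum, and their tangent spaces converge. These spaces are the graphs of $Dp(\xi_j)$.

Since $\xi_0$ is noncharacteristic, Whitney's condition (a) gives vectors $(v_j,\zeta_j,\pi_j)$ in these spaces converging to some $(v,\zeta,\pi)$ with $\zeta-\langle p(\xi_0),v\rangle=1$. But

$$\pi_j=Dp(\xi_j)\,v_j^p+\big(\zeta_j-\langle p(\xi_j),v_j\rangle\big)\,\partial_zp(\xi_j).$$

By (6), $\partial_zp(\xi_j)$ is bounded, a contradiction.

Together with (6), this shows that $Dp$ is bounded on $\Omega'$ near $\xi_0$. Almost every line parallel to a coordinate axis meets $\Omega\setminus\Omega'$ in a finite set. As $p$ is continuous, it is Lipschitz near $\xi_0$. ■

For $\varphi\in C^2(\mathbb R^{n+1})$, let $H^q\varphi$ be the symmetric $n\times n$ matrix defined by

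$$H^q\varphi(v,v)=\nabla^2\varphi(v^q,v^q).$$

The next lemma will show that horizontal sets do not obstruct smoothing.

**Lemma 6** *Let $K\subset\Omega$ be compact. Let $\sigma,\beta$ be finite signed measures on $K$, and let $\mu$ be a finite measure on $K$ with values in the positive semidefinite matrices. Suppose that*

$$\int\varphi\,d\sigma+\int\partial_z\varphi\,d\beta+\int\langle H^p\varphi,d\mu\rangle=0\quad\text{for all }\varphi\in C^2(\mathbb R^{n+1}). \tag{7}$$

*Then the restriction of $\beta$ to any horizontal set $N$ is nonnegative.*

**Proof:** The assertion is local. Fix a small neighborhood $U$ of a point of $N$, and a smooth function $\chi\ge0$ with compact support in $U$.

*Case a).* The projection $(w,z)\mapsto w$ is an immersion on $N$. Locally, therefore, $N=\{(w,\gamma(w)):w\in N_0\}$ for a $C^4$ submanifold $N_0\subset\mathbb R^n$. Let $\bar w$ be the nearest point of $N_0$ to $w$, which is a $C^3$ function of $w$. Put $\bar\xi=(\bar w,\gamma(\bar w))$ and

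$$d=\|w-\bar w\|,\qquad g(w)=\gamma(\bar w)+\langle p(\bar\xi),w-\bar w\rangle,\qquad Y=z-g(w).$$

Within $U$ we have $N=\{d=0,\ Y=0\}$. Since $N$ is horizontal, $\nabla g(\bar w)=p(\bar\xi)$. For the pair $(\bar\xi,\xi)$ we have $a_{12}=-Y$, so (5) gives

$$\|p(\xi)-\nabla g(w)\|=O\big(d+\sqrt{|Y|}\big). \tag{8}$$

The derivative of $Y$ along $v^p$ is $\langle p-\nabla g,v\rangle$, and that of $d^2$ is $O(d\|v\|)$.

Take $\Theta\in C_c^\infty(\mathbb R^2)$ with $\Theta(a,b)=\lambda_1a+\lambda_2b$ near the origin, and put

$$\varphi_\varepsilon=\varepsilon\,\chi\,\Theta(d^2/\varepsilon,\,Y/\varepsilon).$$

On the support of $\varphi_\varepsilon$, the two horizontal derivatives just computed are $O(\sqrt\varepsilon)$, by (8). Thus $\varphi_\varepsilon\to0$ uniformly, while $\partial_z\varphi_\varepsilon$ and $H^p\varphi_\varepsilon$ remain uniformly bounded.

At each point outside $N$, these last two quantities vanish for small $\varepsilon$. On $N$ they equal $\lambda_2\chi$ and $\chi(2\lambda_1P^\perp-\lambda_2\nabla^2g)$, where $P^\perp$ is the projection onto the normal space of $N_0$. Dominated convergence in (7) gives

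$$\int_N\chi\,\langle P^\perp,d\mu\rangle=0,\qquad\int_N\chi\,d\beta=\int_N\chi\,\langle\nabla^2g,d\mu\rangle .$$

By the first identity, the density of $\mu$ on $N\cap U$ has its range in the tangent space of $N_0$. It remains to check that $\nabla^2g(v,v)\ge0$ for tangent vectors $v$.

Take a curve $\xi(s)=(w(s),z(s))$ in $N$ with $w'(0)=v$, and write $p(s)=p(\xi(s))=\nabla g(w(s))$. Then $\nabla^2g(v,v)=\langle p'(0),v\rangle$. Since $z'=\langle p,w'\rangle$, for the pair $(\xi(0),\xi(h))$ both $a_{12}$ and $a_{21}$ equal

$$-\tfrac12h^2\langle p'(0),v\rangle+o(h^2).$$

Now (4) gives $\langle p'(0),v\rangle\ge0$.

*Case b).* The function $g=\operatorname{dist}(\cdot,S)^2/2$ is convex with $1$-Lipschitz gradient, and $p=\nabla g$ on $N$. Let $g_\varepsilon$ be its mollification with a radial kernel of radius $\varepsilon$. Then

$$0\preceq\nabla^2g_\varepsilon\preceq I,\qquad|g_\varepsilon-g|\le\varepsilon^2,\qquad\|p-\nabla g_\varepsilon\|\le\sqrt{2|z-g(w)|}+\varepsilon\quad\text{on }U,$$

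the last bound by (5).

Use $\varphi_\varepsilon=\varepsilon\chi\,\Theta((z-g_\varepsilon(w))/\varepsilon)$, where $\Theta\in C_c^\infty(\mathbb R)$ is the identity near $0$. As before, $\partial_z\varphi_\varepsilon$ and $H^p\varphi_\varepsilon$ are uniformly bounded and eventually vanish at each point outside $N$. On $N$ they equal $\chi+O(\varepsilon)$ and $-\chi\nabla^2g_\varepsilon+O(\varepsilon)$. Hence

$$\int_N\chi\,d\beta=\lim_{\varepsilon\to0}\int_N\chi\,\langle\nabla^2g_\varepsilon,d\mu\rangle\ge0 .$$

■

### 3.3. Smoothing

The following result is the central step.

**Proposition 3** *Let $Q\subset\mathbb R^n$ be compact, with $Q\times\{z_0\}\subset\Omega$. Suppose that, in some neighborhood of $Q\times\{z_0\}$, the set $\Sigma$ is covered by finitely many horizontal sets. Then for every $\eta>0$ there is an operator $G$, smooth near $Q$, that satisfies (2) on $Q$ and*

$$\|G(w)-p(w,z_0)\|\le\eta\quad\text{for all } w\in Q .$$

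**Proof:** Let $M$ bound $\|p\|$ on a compact neighborhood $K_0\subset\Omega$ of $Q\times\{z_0\}$ on which the covering holds. Choose $h>0$ so small that

$$K=\{(w,z):\operatorname{dist}(w,Q)\le h,\ |z-z_0|\le(1+M)h\}$$

lies in the interior of $K_0$, and $p$ varies by at most $\eta/4$ between points of $K$ at distance at most $(2+M)h$. Put $e=\min\{h,\eta h/8\}$.

*Claim.* For all sufficiently small $r$ there is a smooth function $\Phi$ such that, on $K$,

$$|\Phi-z|<e,\qquad\partial_z\Phi>0,\qquad H^{q_r}\Phi+(\partial_z\Phi)\,T_r\succ0 . \tag{9}$$

Suppose that this fails along a sequence $r\to0$. Consider the Banach space of continuous triples $(u,a,R)$ on $K$, where $u,a$ are real valued and $R$ is a symmetric matrix. The affine subspace

$$\big\{\big(\varphi,\ 1+\partial_z\varphi,\ H^{q_r}\varphi+(1+\partial_z\varphi)T_r\big):\varphi\in C^\infty(\mathbb R^{n+1})\big\}$$

does not meet the open convex set $\{|u|<e,\ a>0,\ R\succ0\}$.

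By the Hahn–Banach and Riesz theorems, some nonzero triple of measures $(\sigma_r,\nu_r,\mu_r)$ defines a functional that is constant on the subspace, with value at most its infimum over the convex set. This infimum is finite, so $\nu_r\ge0$, $\mu_r\succeq0$, and the infimum equals $-e\|\sigma_r\|$.

Put $\beta_r=\nu_r+\langle T_r,\mu_r\rangle$. Then $\beta_r(K)\le-e\|\sigma_r\|$ and, for all smooth $\varphi$,

$$\int\varphi\,d\sigma_r+\int\partial_z\varphi\,d\beta_r+\int\langle H^{q_r}\varphi,d\mu_r\rangle=0 . \tag{10}$$

Taking $\varphi=\|w\|^2/2$ shows that $\operatorname{tr}\mu_r(K)\le c\|\sigma_r\|$, with $c$ depending only on $K$. If $\sigma_r=0$, then $\mu_r=0$ and hence $\nu_r=0$, which is excluded. So we normalize $\|\sigma_r\|=1$.

By Lemma 4, $\beta_r\ge-c'\operatorname{tr}\mu_r$ with $c'$ independent of $r$. Since $\beta_r(K)<0$, the total variations of the $\beta_r$ are bounded. Pass to weak* limits $\sigma,\beta,\mu$. Then

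$$\beta(K)\le-e .$$

As $q_r\to p$ uniformly on $K$, (10) gives (7) for smooth $\varphi$, and hence for $\varphi\in C^2$. By Lemma 4, $\beta\ge0$ on $K\setminus\Sigma$. By Lemma 6, $\beta\ge0$ on $K\cap\Sigma$. This contradicts $\beta(K)\le-e$ and proves the claim.

Fix $r$ so small that (9) holds and that $q=q_r$ satisfies $\|q\|\le M$ and $\|q-p\|\le\eta/4$ on $K$. Put

$$V=\nabla_w\Phi+(\partial_z\Phi)\,q .$$

The derivative of $\Phi$ along $v^q$ is $\langle V,v\rangle$. By (9), for $v\ne0$,

$$\langle DV\,v^q,v\rangle=H^q\Phi(v,v)+(\partial_z\Phi)\,T_r(v,v)>0\quad\text{on }K. \tag{11}$$

For $w$ near $Q$, the equation $\Phi(w,\zeta)=z_0$ has a unique solution $\zeta(w)$ with $|\zeta(w)-z_0|<e$, and this solution is smooth in $w$. Define

$$G(w)=V(w,\zeta(w)).$$

If $\langle G(w),v\rangle=0$, then $v^q$ is tangent to the level set $\{\Phi=z_0\}$. Thus $DG(w)v=DV\,v^q$, and (2) follows from (11).

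Finally, let $w\in Q$ and $\|v\|=1$. Let $\gamma$ be the integral curve of $v^q$ starting at $(w,\zeta(w))$. For $0\le s\le h$ it stays in $K$, within distance $(2+M)h$ of $(w,z_0)$. By (11), $\Phi\circ\gamma$ is convex. Hence

$$\langle G(w),v\rangle\le\frac{\Phi(\gamma(h))-\Phi(\gamma(0))}h\le\frac1h\int_0^h\langle q(\gamma(s)),v\rangle\,ds+\frac{2e}h\le\langle p(w,z_0),v\rangle+\eta .$$

Since $v$ is an arbitrary unit vector, the estimate follows. ■

### 3.4. Approximation Theorems

We first obtain a smooth operator that recognizes every definite improvement.

**Proposition 4** *Assume H1–H3. For every $\varepsilon>0$ there are $b>0$ and an operator $G$, smooth near $C$ and satisfying (2) on $C$, such that for $w,y\in C$,*

$$f(w,y)\le-\varepsilon\ \Longrightarrow\ \langle G(w),y-w\rangle\le-2b .$$

**Proof:** Choose $\delta>0$ such that $|f(x,y)-f(w,y)|<\varepsilon$ whenever $\|x-w\|\le\delta$, and put $z_0=\delta^2/2$. Suppose that $f(w,y)\le-\varepsilon$. Then $x=x(w,z_0)$ satisfies $f(x,y)<0$, so it comes from Step 2. By Lemma 3,

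$$\langle p(w,z_0),y-w\rangle=\langle p(w,z_0),y-x\rangle-\delta^2\le-\delta^2 .$$

By Lemma 5, Proposition 3 applies with $Q=C$. Take $\eta$ with $\eta\operatorname{diam}C\le\delta^2/2$, and put $b=\delta^2/4$. ■

**Theorem 1** *Assume H1–H3. For every $\varepsilon>0$ there is a polynomial $P(x,y)$ with $P(x,x)=0$ such that:*

*i) $|P-f|\le\varepsilon$ on $C\times C$;*

*ii) $P$ is regularly and strongly pseudomonotone on $C$;*

*iii) for some $\lambda>0$, the functions $e^{\lambda P(x,\cdot)}$, $x\in C$, have uniformly positive definite Hessians on $C$. In particular, $P(x,\cdot)$ is strongly quasiconvex.*

**Proof:** It suffices to obtain i) with $5\varepsilon$ in place of $\varepsilon$.

By H2, $f(x,y)>0$ implies $f(y,x)<0$. By compactness, there is $\varepsilon_1\in(0,\varepsilon]$ such that

$$f(x,y)\ge\varepsilon\ \Longrightarrow\ f(y,x)\le-\varepsilon_1 . \tag{12}$$

Take $G$ and $b$ from Proposition 4 for $\varepsilon_1$, and put

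$$\ell(x,y)=\langle G(x),y-x\rangle+\kappa\|y-x\|^2 .$$

Fix $\kappa>0$ so small that $\ell$ is regularly pseudomonotone (Lemma 1) and

$$f(x,y)\le-\varepsilon_1\ \Longrightarrow\ \ell(x,y)\le-b . \tag{13}$$

*A convex penalty.* Choose $0<\rho\le\min\{1,\varepsilon/2\}$ such that $f$ changes by at most $\varepsilon/2$ when its arguments move by at most $\rho$ and $3\rho$, respectively. For $(x,t)\in\mathbb R^n\times\mathbb R$ let

$$A(x,t)=\{y\in C:f(\Pi_Cx,y)\le t+2\varepsilon\},$$

and define

$$D_0(x,y,t)=\begin{cases}\max\{\operatorname{dist}(y,A(x,t))-\rho,\,0\}&\text{if }A(x,t)\ne\emptyset,\\ \operatorname{dist}(y,C)+\operatorname{diam}C+1&\text{otherwise.}\end{cases}$$

This function is Borel, locally bounded, nonnegative, convex in $y$ and nonincreasing in $t$. Its mollification $D$ in all variables, with radius $\rho/2$, is smooth and has the same properties. For $x,y\in C$ we have

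$$f(x,y)\le t+\varepsilon\ \Longrightarrow\ D=0\text{ near }(x,y,t), \tag{14}$$

$$f(x,y)\ge t+4\varepsilon\ \Longrightarrow\ D(x,y,t)\ge\rho . \tag{15}$$

Indeed, let $(x',y',t')$ be within $\rho$ of $(x,y,t)$. In the first case $y\in A(x',t')$, so $D_0(x',y',t')=0$. In the second case $A(x',t')$ contains no point within $3\rho$ of $y$, so $D_0(x',y',t')\ge\rho$.

*A smooth bifunction.* Let $m=\max|f|$. Choose a smooth bijection $\tau:\mathbb R\to\mathbb R$ with

$$\tau'>0,\qquad\tau(0)=0,\qquad\tau(-m)\ge-b,\qquad\tau(\varepsilon)\ge\max_{C\times C}\ell .$$

Choose $\Lambda>0$ with $\Lambda\rho\ge\tau(m)-\min_{C\times C}\ell$, and put

$$\Psi(x,y,t)=\ell(x,y)-\tau(t)+\Lambda D(x,y,t).$$

We have $\partial_t\Psi<0$, and $\Psi\to\mp\infty$ as $t\to\pm\infty$. So the equation $\Psi(x,y,g(x,y))=0$ defines a smooth function $g$ near $C\times C$.

At $t=f(x,y)+2\varepsilon$ we have $D=0$ by (14). If $f(x,y)\le-\varepsilon_1$, then $\ell\le-b\le\tau(t)$ by (13). Otherwise $t\ge\varepsilon$, and again $\ell\le\tau(t)$. Thus $\Psi\le0$ at this value of $t$. At $t=f(x,y)-4\varepsilon$, (15) gives $\Psi\ge0$. Therefore

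$$f-4\varepsilon\le g\le f+2\varepsilon .$$

By (14), $g=\tau^{-1}\circ\ell$ near the diagonal of $C$. So $g$ vanishes on the diagonal there, and it inherits condition ii) of Definition 4 from $\ell$.

To check condition i), suppose that $x\neq y$ and that both $g(x,y)$ and $g(y,x)$ are nonnegative. Equivalently, $\Psi(x,y,0)\ge0$ and $\Psi(y,x,0)\ge0$. If $f(x,y)\ge\varepsilon$, then (12)–(14) give $\Psi(y,x,0)\le-b$, which is false. So $f(x,y)<\varepsilon$, and likewise $f(y,x)<\varepsilon$. By (14) both penalties vanish. Hence $\ell(x,y)\ge0$ and $\ell(y,x)\ge0$, contrary to the choice of $\ell$. Thus $g$ is regularly pseudomonotone.

If $v\ne0$ and $\langle\nabla_2g(x,y),v\rangle=0$, differentiating the implicit equation twice in $y$ gives

$$\nabla^2_{22}g(x,y)(v,v)=\frac{\nabla^2_{yy}\Psi(v,v)}{-\partial_t\Psi}\ge\frac{2\kappa\|v\|^2}{-\partial_t\Psi}>0 .$$

By compactness, there is $\lambda>0$ such that

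$$\nabla^2_{22}g+\lambda\,\nabla_2g\,\nabla_2g^{\mathsf T}\succ0\quad\text{on }C\times C. \tag{16}$$

*Polynomials.* Take polynomials $P_k\to g$ in $C^2$ on a neighborhood of $C\times C$. Then $P_k(x,y)-P_k(x,x)$ also converges to $g$ in $C^2$ on $C\times C$. For large $k$, this polynomial satisfies i) with $5\varepsilon$. It satisfies ii) by Lemma 1. It also satisfies (16), which gives iii). ■

**Corollary 1** *Let $P$ be given by Theorem 1, and put $G(x)=\nabla_2P(x,x)$. A fixed positive multiple of $G(x)$ is a Gutiérrez, hence Plastria, subgradient of $P(x,\cdot)$ at $x$ for every $x\in C$. For some $\alpha>0$ and every $x^0\in C$, the sequence*

$$x^{k+1}=\Pi_C\big[x^k-\alpha G(x^k)\big]$$

*converges linearly to the unique solution $\hat x$ of the problem defined by $P$. This point satisfies $f(\hat x,y)\ge-\varepsilon$ for all $y\in C$.*

**Proof:** Let $m=\max_{C\times C}|P|$. If $P(x,y)\le0$, convexity of $e^{\lambda P(x,\cdot)}$ gives

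$$\lambda\langle G(x),y-x\rangle\le e^{\lambda P(x,y)}-1\le\lambda e^{-\lambda m}P(x,y).$$

So $e^{\lambda m}G(x)$ is a Gutiérrez subgradient.

The solution $\hat x$ exists by Proposition 1 and is unique by strong pseudomonotonicity. Theorem 1 i) gives $f(\hat x,\cdot)\ge-\varepsilon$. Since $\hat x$ minimizes $P(\hat x,\cdot)$ on $C$, we have $\langle G(\hat x),y-\hat x\rangle\ge0$ for all $y\in C$.

For $v\perp G(x)$ with $v\ne0$, Theorem 1 ii) and iii) give

$$\langle DG(x)v,v\rangle=(\nabla^2_{12}P+\nabla^2_{22}P)(x,x)(v,v)>0 .$$

By Lemma 1, $G$ is strongly pseudomonotone, with some modulus $c$. It is also Lipschitz on $C$, with some constant $L>0$.

The rest is the argument of Khanh and Vuong (2014). Put $d_k=\|x^k-\hat x\|$ and $s_k=\|x^{k+1}-x^k\|$. The projection inequality gives

$$2\alpha\langle G(x^k),x^{k+1}-\hat x\rangle\le d_k^2-d_{k+1}^2-s_k^2 .$$

The left side is at least $2\alpha(c\,d_{k+1}^2-Ls_kd_{k+1})$. Hence $(1+2\alpha c-\alpha^2L^2)\,d_{k+1}^2\le d_k^2$, and we take $\alpha=c/L^2$. ■

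For variational inequalities, the operator itself can be approximated, and Hölder continuity can replace definability.

**Theorem 2** *Suppose that $C$ has nonempty interior, and let $F:C\to\mathbb R^n$ be continuous and pseudomonotone. Assume that either*

*a) $F$ is definable, or*

*b) $F$ is locally Hölder on the interior of $C$, with an exponent $\theta\in(1/2,1]$.*

*Then $F$ is a uniform limit on $C$ of strongly pseudomonotone polynomial operators.*

**Proof:** The bifunction $f=f_F$ satisfies H1 and H2. We may assume that $0\in\operatorname{int}C$. Given $\varepsilon>0$, choose $t<1$ close to $1$ and then $\delta>0$ small, so that $Q=tC$ satisfies $Q+\overline B(0,2\delta)\subset\operatorname{int}C$ and

$$\|F(x)-F(y)\|\le\varepsilon\quad\text{whenever } y\in C,\ \|x-ty\|\le\delta .$$

Put $z_0=\delta^2/2$. For $\xi$ near $Q\times\{z_0\}$, the ball $\overline B(w,\sqrt{2z})$ lies in $\operatorname{int}C$. In Step 1 we therefore have $F(x(\xi))=0$. In Step 2 we have $F(x(\xi))\ne0$, and $x(\xi)$ minimizes $\langle F(x(\xi)),\cdot\rangle$ over the ball. Hence, in Step 2,

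$$p(\xi)=\sqrt{2z}\;\nu(x(\xi)),\qquad\nu=F/\|F\| . \tag{17}$$

*The singular set.* In case a), Lemma 5 shows that Proposition 3 applies. In case b), we show that near $Q\times\{z_0\}$ the set $\Sigma$ lies in the horizontal set $\{2z=\operatorname{dist}(w,S)^2\}$.

Above this set, $p=w-\Pi_S(w)$ is Lipschitz. Fix a point below it, and take $\xi_1,\xi_2$ nearby, at distance $e$ from each other. Put $\nu_i=\nu(x_i)$, $\Delta=\nu_2-\nu_1$ and $\rho=\sqrt{2z_2}$. By (17) and Lemma 3,

$$\|\Delta\|=O(\sqrt e),\qquad x_2-x_1=-\rho\Delta+O(e).$$

Since $\langle\nu_1,\Delta\rangle=-\|\Delta\|^2/2$, it follows that $\langle\nu_1,x_2-x_1\rangle=O(e)$. Therefore the point

$$x'=x_2-\langle\nu_1,x_2-x_1\rangle\nu_1$$

is within $O(e)$ of $x_2$, and $\langle\nu_1,x'-x_1\rangle=0$. Pseudomonotonicity and the local Hölder continuity of $\nu$ give

$$0\le\langle\nu(x')-\nu_1,\,x'-x_1\rangle=\big\langle\Delta+O(e^\theta),\,-\rho\Delta+O(e)\big\rangle .$$

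Thus $\rho\|\Delta\|^2=O(e^\theta\|\Delta\|+e^{1+\theta})$, and so $\|\Delta\|=O(e^\theta)$. Hence $p$ is $\theta$-Hölder near the point, and Proposition 3 applies.

*The approximation.* Choose a smooth function $\lambda>0$ with $\big|\lambda-\|F\|\big|\le\varepsilon$ on $C$. Take $G$ from Proposition 3, with $\eta\max_C\lambda\le\varepsilon\delta$, and put

$$\widetilde G(y)=\lambda(y)\,G(ty)/\delta .$$

This operator satisfies (2) on $C$, because (2) is preserved by dilations and by smooth positive factors.

Let $y\in C$, $x=x(ty,z_0)$ and $p=p(ty,z_0)$. In both Steps, $F(x)=\|F(x)\|\,p/\delta$ and $\|p\|\le\delta$. Hence

$$\|\widetilde G(y)-F(y)\|\le\frac{\lambda(y)\eta}{\delta}+\big|\lambda(y)-\|F(x)\|\big|+\|F(x)-F(y)\|\le4\varepsilon .$$

By Lemma 1, every polynomial operator sufficiently $C^2$-close to $\widetilde G$ on $C$ is strongly pseudomonotone. Such operators exist, which completes the proof. ■

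**Remark 3** We do not know whether Theorems 1 and 2 hold for arbitrary continuous data satisfying H1 and H2. Lemmas 3 and 4 hold in that generality. The additional hypotheses serve only to cover $\Sigma$ by horizontal sets.

## References

**Bianchi, M. and Schaible, S.** (1996), Generalized monotone bifunctions and equilibrium problems, *Journal of Optimization Theory and Applications*, 90, 31-43.

**Blum, E. and Oettli, W.** (1994), From optimization and variational inequalities to equilibrium problems, *The Mathematics Student*, 63, 123-145.

**Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M.** (2007), Clarke subgradients of stratifiable functions, *SIAM Journal on Optimization*, 18, 556-572.

**Constantin, P., E, W. and Titi, E.S.** (1994), Onsager's conjecture on the energy conservation for solutions of Euler's equation, *Communications in Mathematical Physics*, 165, 207-209.

**Cruz Neto, J.X., Santos, P.S.M., Scheimberg, S. and Souza, S.S.**, A subgradient projected algorithm for nonconvex equilibrium problems.

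**Després, L.M. and Pischke, N.** (2026), On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

**van den Dries, L. and Miller, C.** (1996), Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 84, 497-540.

**Fan, K.** (1972), A minimax inequality and applications, in O. Shisha (ed.), *Inequalities III*, Academic Press, 103-113.

**Gruntkowska, K., Li, H., Rane, A. and Richtárik, P.** (2025), The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications, arXiv preprint.

**Iusem, A. and Lara, F.** (2022), Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *Journal of Optimization Theory and Applications*, 193, 443-461.

**Kannai, Y.** (1974), Approximation of convex preferences, *Journal of Mathematical Economics*, 1, 101-106.

**Khanh, P.D. and Vuong, P.T.** (2014), Modified projection method for strongly pseudomonotone variational inequalities, *Journal of Global Optimization*, 58, 341-350.

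**Kihlstrom, R., Mas-Colell, A. and Sonnenschein, H.** (1976), The demand theory of the weak axiom of revealed preference, *Econometrica*, 44, 971-978.

**Lions, P.-L., Perthame, B. and Tadmor, E.** (1994), A kinetic formulation of multidimensional scalar conservation laws and related equations, *Journal of the American Mathematical Society*, 7, 169-191.

**Mas-Colell, A.** (1974), Continuous and smooth consumers: approximation theorems, *Journal of Economic Theory*, 8, 305-336.

**Natile, L., Peletier, M.A. and Savaré, G.** (2011), Contraction of general transportation costs along solutions to Fokker-Planck equations with monotone drifts, *Journal de Mathématiques Pures et Appliquées*, 95, 18-35.

**Plastria, F.** (1985), Lower subdifferentiable functions and their minimization by cutting planes, *Journal of Optimization Theory and Applications*, 46, 37-53.

**Sullivan, D.** (1976), Cycles for the dynamical study of foliated manifolds and complex manifolds, *Inventiones Mathematicae*, 36, 225-255.

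**Yamada, T. and Watanabe, S.** (1971), On the uniqueness of solutions of stochastic differential equations, *Journal of Mathematics of Kyoto University*, 11, 155-167.

**Yen, L.H. and Muu, L.D.** (2020), A subgradient method for equilibrium problems involving quasiconvex bifunction, *Operations Research Letters*, 48, 579-583.
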